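# How few critical angles can a polyhedral cone have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that a configuration of generators of a polyhedral cone carries at most one proper critical angle. They conjectured that the critical pair is also unique, unless the angle is right. By Lusternik–Schnirelmann theory, this would force a pointed solid polyhedral cone in $\mathbb R^d$ with no right critical angle to have at least $d-1$ proper critical angles. We show that the true minimum is $2$ for every $d\ge3$. Among such cones with maximal angle less than $\pi/2$, the minimum is exactly $\lceil\log_2 d\rceil$. Both facts come from a description of the topological multiplicities of critical angles. These add up to at least $d-1$ and satisfy a system of doubling inequalities. Conversely, every solution of that system with sum $d-1$ is realized by a pointed solid polyhedral cone. The uniqueness conjecture itself holds precisely when $d\le 3$.

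*Mathematics Subject Classification:* 52A40, 52B11, 58E05, 90C26

## 1. Introduction

Let $d\ge2$ and let $S_d$ be the unit sphere of $\mathbb R^d$. The dual of a closed convex cone $K\subset\mathbb R^d$ is $K^+=\{z:\langle z,x\rangle\ge0\ \ \forall x\in K\}$. We call $K$ *regular* if it is pointed and solid. The largest angle between two unit vectors of $K$ is denoted by $\theta_{\max}(K)$. The next definition, due to Iusem and Seeger [6, 8], expresses stationarity in the maximization of this angle.

**Definition 1.** *A pair $(u,v)$ is critical for $K$ if*
$$u,v\in K\cap S_d,\qquad v-\langle u,v\rangle u\in K^+,\qquad u-\langle u,v\rangle v\in K^+ .$$
*It is proper if its angle $\arccos\langle u,v\rangle$ lies in $]0,\pi[$. The angles of the proper critical pairs form the angular spectrum $\Omega(K)$. We write $\mathrm{Cr}(K,\theta)$ for the set of critical pairs with angle $\theta$.*

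Suppose that $K$ is generated by $g^1,\dots,g^p$. A *configuration* is a pair $(J,L)$ of nonempty subsets of $\{1,\dots,p\}$. It *carries* $(u,v)$ if $u$ and $v$ are combinations with positive coefficients of the generators indexed by $J$ and $L$, respectively. By [8, Theorem 6], all proper critical pairs carried by one configuration have the same angle. Hence $\Omega(K)$ is finite, and [8] deduces several upper bounds on its cardinality. The authors also propose the following strengthening of their theorem.

**Uniqueness conjecture** [8, Section 4.1]. *A configuration whose critical angle is not $\pi/2$ carries a single critical pair.*

This question governs *lower* bounds on the cardinality of $\Omega(K)$. To see why, we count critical angles with multiplicity. Let $A$ be a compact set of pairs of distinct unit vectors that is *symmetric*, that is, invariant under the swap $\iota(u,v)=(v,u)$. Its Krasnoselskii genus $\gamma(A)$ is the least $n$ for which there is a continuous map $\psi:A\to\mathbb R^n\setminus\{0\}$ with $\psi\circ\iota=-\psi$. By convention, $\gamma(\emptyset)=0$.

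**Definition 2.** *The multiplicity of $\theta\in\Omega(K)$ is $\mu(\theta)=\gamma(\mathrm{Cr}(K,\theta))$.*

For an elliptic cone, [8, Theorem 5] identifies $\mathrm{Cr}(K,\theta)$ with a sphere in an eigenspace of the defining matrix. In that case $\mu(\theta)$ is the multiplicity of an eigenvalue, and the only restriction on these numbers is that they add up to $d-1$.

For a regular polyhedral cone, the sum of the multiplicities is at least $d-1$. The uniqueness conjecture would make every non-right critical angle simple, and so would give $d-1$ distinct critical angles whenever $\pi/2\notin\Omega(K)$. Some condition on the right angle is unavoidable, since the spectrum of the orthant is $\{\pi/2\}$.

We prove the following for regular polyhedral cones.

- The multiplicity of a critical angle $\theta<\pi/2$ exceeds the total multiplicity of the larger critical angles by at most one. A dual statement holds for $\theta>\pi/2$ (Theorem 1).
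- When the total multiplicity is $d-1$, there is no other restriction on the multiplicities (Theorem 2).
- The least cardinality of $\Omega(K)$ is $\lceil\log_2d\rceil$ under the condition $\theta_{\max}(K)<\pi/2$. For $d\ge3$, it is $2$ under the condition $\pi/2\notin\Omega(K)$ (Theorem 3).

Earlier work on the size of angular spectra deals with upper bounds [8], infinite spectra [7], and numerical counts for random cones [5]. Seeger and Torki [12] study the cones for which criticality coincides with antipodality. The closest lower bounds concern double normals of convex bodies (Kuiper [10]) and orthogonal geodesic chords in Riemannian disks (Bos [3]; see also [4]). They count chords rather than their lengths. Part (a) of Theorem 1 is the conic version of this classical argument, and we claim no novelty for it. That an acute critical pair can be improved by moving one vector within its face is also known; see [1, Proposition 1]. Our examples use the iterated planar folding of Ben-Tal and Nemirovski [2], which was developed further by Kaibel and Pashkovich [9]. As far as we know, the doubling inequalities, their converse, and the two minima are new.

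Section 2 establishes the inequalities. Section 3 studies the cone attached to a single folding map. These cones are assembled in Section 4, and the consequences are drawn in Section 5.

## 2. Multiplicities of critical angles

### 2.1. Preliminary results

A pair of unit vectors with angle $\theta\in\,]0,\pi[$ can be written uniquely as
$$u=\cos\tfrac\theta2\,e+\sin\tfrac\theta2\,f,\qquad v=\cos\tfrac\theta2\,e-\sin\tfrac\theta2\,f,$$
with $e,f$ orthonormal. Put $T=\tan(\theta/2)$ and call $(e,f,T)$ the *frame* of the pair. Normalizing $v-\langle u,v\rangle u$ and $u-\langle u,v\rangle v$ gives
$$z_u=\sin\tfrac\theta2\,e-\cos\tfrac\theta2\,f\ \perp u,\qquad z_v=\sin\tfrac\theta2\,e+\cos\tfrac\theta2\,f\ \perp v .$$
Thus the pair is critical if and only if
$$e\pm Tf\in K,\qquad Te\pm f\in K^+. \tag{1}$$
In particular, $(e,f,T)$ is critical for $K$ exactly when $(e,f,1/T)$ is critical for $K^+$. This is the duality theorem [8, Theorem 2]. The swap acts by $f\mapsto-f$, so $\theta$ has the same multiplicity for $K$ as $\pi-\theta$ has for $K^+$.

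A map is *equivariant* if it commutes with the involutions at hand, the involution on a sphere being $x\mapsto -x$. We use the following standard properties of the genus of compact symmetric sets [11, Chapter 7].

- If there is a continuous equivariant map $A\to B$, then $\gamma(A)\le\gamma(B)$.
- One has $\gamma(A\cup B)\le\gamma(A)+\gamma(B)$.
- Each $A$ has an open symmetric neighborhood whose closure is compact and has genus $\gamma(A)$.
- The sphere $S_n\subset\mathbb R^n$ has genus $n$.

They apply here because the embedding $(u,v)\mapsto\big(u-v,(u+v)(u-v)^t\big)$ turns the swap into a change of sign.

### 2.2. Pairs above a given angle

**Lemma 1.** *Let $K$ be a regular polyhedral cone and let $0\le\theta<\pi$. If $A\subset(K\cap S_d)^2$ is compact and symmetric, and all its pairs have angle greater than $\theta$, then*
$$\gamma(A)\le\sum_{\theta'\in\Omega(K),\ \theta'>\theta}\mu(\theta').$$

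*Proof.* Let $\Pi$ be the projection onto $K$. On $(K\cap S_d)^2$ define
$$R(u,v)=\left(\frac{\Pi(u-v/2)}{\|\Pi(u-v/2)\|},\ \frac{\Pi(v-u/2)}{\|\Pi(v-u/2)\|}\right).$$
The denominators are nonzero because $\langle u-v/2,u\rangle=\langle v-u/2,v\rangle>0$. The map $R$ is continuous and equivariant. The point $R(u,v)$ maximizes over $(K\cap S_d)^2$ the linearization at $(u,v)$ of the strictly convex function $\|u\|^2+\|v\|^2-\langle u,v\rangle$. Hence $R$ strictly increases the angle, except at its fixed points.

At a fixed point, $\Pi(u-v/2)=(1-\langle u,v\rangle/2)u$. Since $\Pi x-x\in K^+$ for all $x$, we get $v-\langle u,v\rangle u\in K^+$. The same holds with $u,v$ exchanged, so fixed points are critical.

We argue by induction on the number of elements of $\Omega(K)$ above $\theta$. If there are none, then $A$ is empty, because $\theta_{\max}(K)\in\Omega(K)$. Otherwise let $\theta_1$ be the smallest of them. We may assume $A\ne\emptyset$. Let $\theta_0>\theta$ be the least angle on $A$, and let $N$ be an open symmetric neighborhood of $\mathrm{Cr}(K,\theta_1)$ whose closure has genus $\mu(\theta_1)$.

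The pairs outside $N$ with angle in $[\theta_0,\theta_1]$ form a compact set without critical pairs. On this set $R$ increases the angle by at least some $\eta>0$. The pairs with angle in $[\theta_0,\theta_1-\eta/2]$ also form a compact set without critical pairs. Therefore some iterate $A'=R^n(A)$ has all its angles above $\theta_1-\eta/2$. All the angles on $R(A'\setminus N)$ then exceed $\theta_1$, and
$$\gamma(A)\le\gamma(A')\le\mu(\theta_1)+\gamma\big(R(A'\setminus N)\big).$$
The induction hypothesis applies to the last term. $\square$

### 2.3. Doubling principle

Let $K$ be polyhedral, and let $\sigma=\cos\theta$ with $\theta\in\Omega(K)\setminus\{\pi/2\}$. To faces $F,G$ of $K$ we attach the *cell*
$$\mathcal C_{F,G}=\{(u,v)\in F\times G:\ v-\sigma u\in K^+\cap F^\perp,\ \ u-\sigma v\in K^+\cap G^\perp\}.$$
Any two elements $(u,v)$ and $(u',v')$ of the linear span of a cell satisfy
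$$\langle u,v'\rangle=\sigma\langle u,u'\rangle=\sigma\langle v,v'\rangle. \tag{2}$$
Since $\sigma\neq0$, it follows that $\|u\|=\|v\|$. So each nonzero element of a cell is a positive multiple of a pair in $\mathrm{Cr}(K,\theta)$. Conversely, a pair $(u,v)\in\mathrm{Cr}(K,\theta)$ belongs to $\mathcal C_{F,G}$ when $F$ and $G$ are the faces containing $u$ and $v$ in their relative interiors.

**Theorem 1.** *Let $K\subset\mathbb R^d$ be a regular polyhedral cone. With all angles ranging over $\Omega(K)$, one has:*

*(a)* $\ \sum_\theta\mu(\theta)\ge d-1$;

*(b)* $\ \mu(\theta)\le1+\sum_{\theta'>\theta}\mu(\theta')$ *if* $\theta<\pi/2$;

*(c)* $\ \mu(\theta)\le1+\sum_{\theta'<\theta}\mu(\theta')$ *if* $\theta>\pi/2$.

*Proof.* Fix a unit vector $e$ interior to $K$ and a small $T>0$. The pairs with frame $(e,f,T)$, where $f\in S_d\cap e^\perp$, lie in $K\times K$ and form a set of genus $d-1$. Lemma 1 with $\theta=0$ gives (a). Part (c) is part (b) applied to $K^+$.

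To prove (b), note that all the cells are faces of one pointed polyhedral cone, namely
$$\{(u,v)\in K\times K:\ v-\sigma u\in K^+,\ u-\sigma v\in K^+\}.$$
Let $\mathcal F$ be the family of nonzero faces of the cells. For $H\in\mathcal F$, let $w_H$ be the sum of the unit extreme vectors of $H$. The swap permutes $\mathcal F$, and $\iota w_H=w_{\iota H}$. It fixes no member of $\mathcal F$, since no cell contains a nonzero pair $(u,u)$. In each orbit $\{H,\iota H\}$, declare one member positive and the other negative.

By barycentric subdivision, each $w\in\mathrm{Cr}(K,\theta)$ is uniquely a nonnegative combination of the $w_H$ supported on a chain of faces. The coefficients depend continuously on $w$. Separating the positive faces from the negative ones gives
$$w=w^++w^-,\qquad w^\pm=(u^\pm,v^\pm),\qquad (\iota w)^\pm=\iota(w^\mp).$$
Consider the compact symmetric set $A=\{w\in\mathrm{Cr}(K,\theta):\|w^+\|=\|w^-\|\}$.

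For $w\in A$, the vectors $w^+$ and $w^-$ are linearly independent and lie in a common cell. By (2), the map $(u,v)\mapsto u$ is injective on the span of that cell. So $u^+$ and $u^-$ are linearly independent as well. Using (2) and $\sigma>0$, we obtain
$$\langle u^+,v^-\rangle=\sigma\langle u^+,u^-\rangle<\sigma\|u^+\|\,\|u^-\|=\sigma\|u^+\|\,\|v^-\|.$$
Thus $w\mapsto(u^+/\|u^+\|,\,v^-/\|v^-\|)$ sends $A$ continuously and equivariantly to pairs with angle greater than $\theta$. Lemma 1 yields $\gamma(A)\le\sum_{\theta'>\theta}\mu(\theta')$.

Take an odd continuous map $A\to\mathbb R^{\gamma(A)}\setminus\{0\}$. Extend it to an odd continuous map on $\mathrm{Cr}(K,\theta)$ by Tietze's theorem and antisymmetrization. Appending the coordinate $\|w^+\|-\|w^-\|$ produces an odd map without zeros. Hence $\mu(\theta)\le\gamma(A)+1$. $\square$

## 3. Critical pairs of folded cones

By (2), the vectors $e$ and $f$ move isometrically to each other along a cell. To obtain a whole sphere of critical pairs, we therefore make $e$ an even and piecewise isometric function of $f$. The difficulty is to avoid creating other critical pairs nearby.

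### 3.1. The folding map

Let $q\ge2$ be an integer and put $\rho=\tan\frac{\pi}{2q}$. The lines whose polar angles are multiples of $\frac{\pi}{2q}$ divide $\mathbb R^2$ into $4q$ closed sectors. Reflections in these lines fold the plane onto the sector $\Sigma=\{(r,h):0\le h\le\rho r\}$. The resulting map $\varphi:\mathbb R^2\to\Sigma$ is continuous and is a linear isometry on each sector. It therefore preserves norms and is nonexpansive, so that
$$\langle\varphi(a),\varphi(a')\rangle\ge\langle a,a'\rangle,$$
with equality when $a$ and $a'$ lie in a common sector. Both coordinate axes are among the reflecting lines.

Let $1\le m\le n$. For $g\in\mathbb R^m$, define
$$r_1=|g_1|,\qquad (r_i,h_i)=\varphi(r_{i-1},g_i)\quad(2\le i\le m),$$
$$\Phi g=(r_m,h_2,\dots,h_m,0,\dots,0)\in\mathbb R^n .$$
The map $\Phi$ is continuous, even and positively homogeneous. It is linear on each of finitely many polyhedral cones covering $\mathbb R^m$. Hence
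$$Q=\mathrm{cone}\{(\Phi g,g):g\in\mathbb R^m\}$$
is polyhedral, and it is invariant under $(x,y)\mapsto(x,-y)$. We write $g_{\le i}=(g_1,\dots,g_i)$ and denote the $i$-th canonical vector by $\mathbf 1_i$.

**Lemma 2.** *Assume that $\rho\le1/(100m)$.*

*(i) For all $g,g'\in\mathbb R^m$,*
$$\|\Phi g\|=\|g\|,\qquad\langle\Phi g,\Phi g'\rangle\ge\langle g,g'\rangle,\qquad\big\|\Phi g-\|g\|\mathbf 1_1\big\|\le2\sqrt m\,\rho\|g\|.$$

*(ii) If $(x,y)\in Q$, then $\|x\|\ge\|y\|$ and*
$$0\le x_i\le\rho\Big(\|y_{\le i}\|+\sqrt{\|x\|^2-\|y\|^2}\Big)\qquad(2\le i\le m).$$

*(iii) Given $b\in\mathbb R^m$ and $2\le i\le m$, there are $g\in\mathbb R^m$ and $s\in\mathbb R$ such that*
$$|s|=\tfrac14\rho\|b_{\le i}\|,\qquad\langle\Phi g,\Phi b\rangle=\langle g,b\rangle,\qquad\|\Phi g-\Phi b-s\mathbf 1_i\|\le2\sqrt m\,\rho|s|.$$
*In particular, $\|g-b\|=\|\Phi g-\Phi b\|\le2|s|$.*

*Proof.* For two vectors $g,g'$, consider the nonnegative numbers
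$$\delta_1=r_1r_1'-g_1g_1',\qquad\delta_j=r_jr_j'+h_jh_j'-r_{j-1}r_{j-1}'-g_jg_j'\quad(2\le j\le m).$$
They vanish when $g=g'$, and
$$\sum_{j\le i}\delta_j=r_ir_i'+\sum_{2\le j\le i}h_jh_j'-\langle g_{\le i},g'_{\le i}\rangle. \tag{3}$$
The case $i=m$ gives the first two assertions of (i). The case $g=g'$ gives $r_i^2+\sum_{2\le j\le i}h_j^2=\|g_{\le i}\|^2$. Together with $0\le h_j\le\rho r_j$, this implies the third assertion and also
$$\tfrac12\|g_{\le i}\|\le r_i\le\|g_{\le i}\|. \tag{4}$$

For (ii), write $(x,y)=\sum_\nu(\Phi g^\nu,g^\nu)$. Part (i) gives $\|x\|\ge\|y\|$. By (3),
$$r_ir_i'\le\langle g_{\le i},g'_{\le i}\rangle+\langle\Phi g,\Phi g'\rangle-\langle g,g'\rangle .$$
Summing over all ordered pairs of the $g^\nu$, we get $(\sum_\nu r_i^\nu)^2\le\|y_{\le i}\|^2+\|x\|^2-\|y\|^2$. The claim follows because $0\le x_i\le\rho\sum_\nu r_i^\nu$.

For (iii), let $r_j,h_j$ be the numbers attached to $b$. By (4), $|s|\le\rho r_i/2$, so we can choose the sign of $s$ with $(r_i,h_i+s)\in\Sigma$. The point $(r_{i-1},b_i)$ belongs to a sector contained in the right half-plane. Let $(\tilde r,g_i)$ be the point of that sector which $\varphi$ sends to $(r_i,h_i+s)$. Then $\tilde r\ge0$ and $|\tilde r-r_{i-1}|\le|s|$.

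Write $b_{\le i-1}=r_{i-1}\bar b$, where $\bar b\in\mathbb R^{i-1}$ satisfies $r_{i-1}(\bar b)=1$. If $b_{\le i-1}=0$, any such $\bar b$ will do. By (4), $\|\bar b\|\le2$. Complete the definition of $g$ by setting $g_{\le i-1}=\tilde r\bar b$ and $g_j=b_j$ for $j>i$.

The inputs of the recursions for $g$ and $b$ lie on a common ray before step $i$, lie in a common sector at step $i$, and coincide afterwards. So all the $\delta_j$ vanish. The $i$-th coordinate of $\Phi g-\Phi b$ is $s$. For $2\le j<i$, its $j$-th coordinate is $(\tilde r-r_{i-1})h_j(\bar b)$, of modulus at most $2\rho|s|$. The other coordinates are zero. $\square$

### 3.2. Absence of other critical pairs

For $t>0$, the *folded cone* is
$$P=\{(x,y)\in\mathbb R^n\times\mathbb R^m:\ t\langle x,\Phi g\rangle+\langle y,g\rangle\ge0\ \ \forall g\in\mathbb R^m\}.$$
Its dual is $P^+=\{(tx,y):(x,y)\in Q\}$. By Lemma 2(i) and the evenness of $\Phi$,
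$$(\Phi g,\pm tg)\in P,\qquad(t\Phi g,\pm g)\in P^+ . \tag{5}$$
So every $g\in S_m$ gives a critical frame $\big((\Phi g,0),(0,g),t\big)$. The next proposition is a converse. It imposes no relation between $t$ and $\rho$, which will be essential in Section 4.

**Proposition 1.** *Assume that $t,\rho\le1/(100m)$. Let $(e,f,T)$ be a critical frame of $P$, with $e=(a,\alpha)$, $f=(\beta,b)$ and $\|b\|^2\ge1/2$. Then $T=t$, $f=(0,b)$ and $e=(\Phi b,0)$.*

*Proof.* Put $\lambda=T/t$, $\xi=\beta/t$ and $\tau=\langle a,\Phi b\rangle$. The condition $Te\pm f\in P^+$ reads
$$(\lambda a\pm\xi,\ b\pm T\alpha)\in Q. \tag{6}$$
Since $\langle x,\Phi g\rangle\ge\langle y,g\rangle$ for $(x,y)\in Q$, it follows that
$$|\langle\xi,\Phi g\rangle-T\langle\alpha,g\rangle|\le\lambda\langle a,\Phi g\rangle-\langle b,g\rangle\qquad\forall g\in\mathbb R^m. \tag{7}$$
In particular, $\lambda\tau\ge\|b\|^2$. Testing $e\pm Tf\in P$ with $g=\mp b$ and adding the two inequalities gives $\tau\ge\lambda\|b\|^2$. As $\tau\le\|a\|\|b\|$, we obtain
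$$\lambda\|b\|\le\|a\|,\qquad\|b\|\le\lambda\|a\|.$$
Hence $\|b\|\le\|a\|$, $\|\alpha\|\le\|\beta\|$ and $\lambda\le1/\|b\|\le\sqrt2$. If $\beta=0$, these relations give $\alpha=0$, $\lambda=1$ and $\tau=1$, and the proposition follows.

Suppose now that $\omega=\|\xi\|>0$. Since $1-\|b\|^2=t^2\omega^2$, the preceding relations yield
$$0\le\lambda\tau-\|b\|^2\le t^2\omega^2,\qquad T\|\alpha\|\le t\omega, \tag{8}$$
$$\|\lambda a-\Phi b\|^2\le\lambda^2\|a\|^2-\|b\|^2\le\|b\|^{-2}-\|b\|^2\le3t^2\omega^2. \tag{9}$$

We first locate a large coordinate of $\xi$. Take $g=b$ in (7). By (8) and $t\omega\le1$, we have $|\langle\xi,\Phi b\rangle|\le2t\omega$. Lemma 2(i) then gives
$$|\xi_1|\le(3t+2\sqrt m\rho)\,\omega<\omega/\sqrt m.$$
By (6), $\xi_i=0$ for $i>m$. Therefore $|\xi_i|\ge\omega/\sqrt m$ for some $i$ with $2\le i\le m$. (For $m=1$ this is already a contradiction.)

Next we bound $\|b_{\le i}\|$ from below. The two numbers $\|\lambda a\pm\xi\|^2-\|b\pm T\alpha\|^2$ are nonnegative by (6). By (9), their sum is at most $2(3t^2+1)\omega^2\le4\omega^2$. Lemma 2(ii) places both numbers $\lambda a_i\pm\xi_i$ in the interval $[0,\rho(\|b_{\le i}\|+3\omega)]$. Hence $2\omega/\sqrt m\le\rho\|b_{\le i}\|+3\rho\omega$, and so
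$$\rho\|b_{\le i}\|\ge\omega/\sqrt m .$$

Finally, take $g$ and $s$ from Lemma 2(iii), so that $|s|\ge\omega/(4\sqrt m)$. For this $g$, the right-hand side of (7) equals $\langle\lambda a-\Phi b,\Phi g\rangle$. By (8) and (9), this is at most $t^2\omega^2+4t\omega|s|$. Combining (7) at $g$ and at $b$, and using (8) again, we find
$$|s|\,\omega\Big(\frac1{\sqrt m}-2\sqrt m\rho\Big)\le|\langle\xi,\Phi g-\Phi b\rangle|\le2t^2\omega^2+6t\omega|s|.$$
Division by $|s|\omega/\sqrt m$ gives $1\le2m\rho+8mt^2+6\sqrt m\,t$. This contradicts the bounds on $t$ and $\rho$. $\square$

## 4. Polyhedral cones with prescribed multiplicities

### 4.1. The realization theorem

A *pattern* consists of an integer $c\ge0$ and two lists of positive integers, $m_1,\dots,m_k$ and $m'_1,\dots,m'_\ell$, either of which may be empty. They are the intended multiplicities of the right, acute and obtuse critical angles. Each list starts with the angle nearest to $\pi/2$. The pattern is *admissible in dimension $d$* if $c+\sum m_j+\sum m'_j=d-1$ and, for all $j$,
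$$m_j\le1+c+\sum_{i}m'_i+\sum_{i<j}m_i,\qquad m'_j\le1+c+\sum_im_i+\sum_{i<j}m'_i. \tag{10}$$
These are exactly the inequalities (b) and (c) of Theorem 1.

**Theorem 2.** *For each $d\ge2$ there is $\varepsilon\in\,]0,1[$ with the following property. Take a pattern admissible in dimension $d$, and numbers satisfying*
$$t_0=t_0'=1,\qquad0<t_j\le(\varepsilon t_{j-1})^2\ \ (1\le j\le k),\qquad0<t'_j\le(\varepsilon t'_{j-1})^2\ \ (1\le j\le\ell).$$
*Then there is a regular polyhedral cone $K\subset\mathbb R^d$ whose proper critical angles are exactly:*

- *$2\arctan t_j$, with multiplicity $m_j$, for $1\le j\le k$;*
- *$\pi/2$, with multiplicity $c$, if $c\ge1$;*
- *$\pi-2\arctan t'_j$, with multiplicity $m'_j$, for $1\le j\le\ell$.*

*Each set $\mathrm{Cr}(K,\theta)$ with $\theta\in\Omega(K)$ is equivariantly homeomorphic to the sphere $S_{\mu(\theta)}$.*

The proof occupies the rest of this section. All constants in $O(\cdot)$ depend only on $d$, and $\varepsilon\le1/(100d)$ is taken small in terms of them.

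### 4.2. Construction of the cone

Choose orthogonal decompositions
$$\mathbb R^d=Z\oplus Y\oplus Y',\qquad Y=Y_1\oplus\dots\oplus Y_k,\qquad Y'=Y'_1\oplus\dots\oplus Y'_\ell,$$
where $Z=\mathbb R^{c+1}$, $\dim Y_j=m_j$ and $\dim Y'_j=m'_j$. Let $C$ be the nonnegative orthant of $Z$, and let $o=(1,\dots,1)/\sqrt{c+1}\in C$. For $0\le j\le k$, put
$$V_j=Z\oplus Y'\oplus Y_1\oplus\dots\oplus Y_j,\qquad W_j=V_j^\perp=Y_{j+1}\oplus\dots\oplus Y_k .$$
For a subspace $E$, we denote by $x_E$ the projection of $x$ onto $E$. We denote by $\Box(E)$ the cube $[-1,1]^{\dim E}$ in some orthonormal basis of $E$.

Fix $q$ so large that $\rho\le\varepsilon t_kt'_\ell$. Condition (10) says that $\dim Y_j\le\dim V_{j-1}$. So Section 3 provides folding maps $\Phi_j:Y_j\to V_{j-1}$, with $o$ in the role of $\mathbf 1_1$. Let $P_j\subset V_j=V_{j-1}\oplus Y_j$ be the corresponding folded cone with parameter $t_j$. Cover $Y_j$ by finitely many polyhedral cones on which $\Phi_j$ is linear, and let $G_j$ be a finite set of unit vectors containing generators of each of them.

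For $1\le j\le k$, define the polyhedral cones
$$B_j=\mathrm{cone}\big(o+\varepsilon t_{j-1}\Box(o^\perp)\big),\qquad L_j=P_j\cap B_j,$$
$$N_j=\mathrm{cone}\{t_j\Phi_jg+g+w:\ g\in G_j,\ w\in\Box(W_j)\}.$$
Note that $B_j$ contains the ball with center $o$ and radius $\varepsilon t_{j-1}/2$. Define also
$$N_0=\mathrm{cone}\{\zeta+w:\ \zeta\text{ a canonical vector of }Z,\ w\in\Box(Y)\}.$$
Exchanging primed and unprimed data defines $L'_j$ and $N'_j$. We set
$$K=L_1+\dots+L_k+N'_0+N_1'+\dots+N'_\ell .$$

**Lemma 3.** *The cones $L_j$ and $N'_j$ are contained in $K$. The cones $L'_j$ and $N_j$ are contained in $K^+$.*

*Proof.* We must check that the two families have nonnegative inner products with each other. The elements of $L_i$ are nonnegative multiples of vectors $o+O(\varepsilon t_{i-1})$, and similarly for $L'_j$. This settles $L_i$ against $L'_j$.

A listed generator of $N_j$ has the form $\zeta+y+O(\rho t_j)$, with $y\in Y$ and $\|y\|=O(1)$. Here $\zeta=t_jo$ if $j\ge1$. If $j=0$, then $\zeta$ is a canonical vector of $Z$ and there is no error term. Consider its inner product with a vector $o+O(\varepsilon t_{i-1})$ of $L_i$.

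- If $j<i$, the product is at least $t_j/\sqrt d-O(\varepsilon t_j)>0$.
- If $j=i$, it is nonnegative by the definition of $P_i$.
- If $j>i$, then $V_i$ is orthogonal to $Y_j\oplus W_j$, and the product is $t_j(1+O(\varepsilon))>0$.

The case of $L'_i$ against $N'_j$ is symmetric.

It remains to pair generators of $N_j$ and $N'_i$. If $i=j=0$, their inner product is $\langle\zeta,\zeta'\rangle\ge0$. Otherwise it is
$$\langle\zeta,\zeta'\rangle+O(\rho)\ge t_jt'_i/\sqrt d-O(\varepsilon t_kt'_\ell)>0.\qquad\square$$

From now on we use only the inclusions of Lemma 3. Every conclusion therefore remains true when $K$ is replaced by $K^+$ and primed and unprimed data are exchanged.

**Lemma 4.** *The cone $K$ is regular and has the following properties.*

*(i) For $0\le j\le k$, it contains the ball of $V_j$ with center $o$ and radius $t_j/(4\sqrt d)$.*

*(ii) For $1\le j\le k$ and $g\in Y_j$, one has $\Phi_jg\pm t_jg\in K$ and $t_j\Phi_jg\pm g\in K^+$.*

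*(iii) For $x\in K$, $\zeta\in C$, $1\le j\le k$ and unit vectors $g\in Y_j$, one has*
$$\langle x_Z,\zeta\rangle\ge\|\zeta\|\,\|x_Y\|, \tag{11}$$
$$\langle x,t_j\Phi_jg+g\rangle\ge\|x_{W_j}\|, \tag{12}$$
$$\|x_{W_{j-1}}\|\le t_j\|x\|. \tag{13}$$

*Proof.* For $j=0$, the ball in (i) lies in $N'_0$. For $j\ge1$, it lies in $B_j$. It also lies in $P_j$, because $\langle o,t_j\Phi_jg+g\rangle\ge t_j/2$ and $\|t_j\Phi_jg+g\|\le2$ for unit $g$. The case $j=k$ shows that $K$ is solid. By symmetry $K^+$ is solid, so $K$ is pointed.

In a nonnegative combination of unit vectors, the sum of the coefficients is at least the norm of the result. Hence $N_j$ contains $t_j\Phi_jg+g+w$ whenever $g\in Y_j$, $w\in W_j$ and $\|w\|\le\|g\|$. Likewise, $N_0$ contains $\zeta+w$ whenever $\zeta\in C$, $w\in Y$ and $\|w\|\le\|\zeta\|$. This proves (11), (12) and the second half of (ii). Choosing $g$ opposite to $x_{Y_j}$ in (12) gives (13).

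For unit $g$, the vectors $\Phi_jg\pm t_jg=o+O(t_j)$ lie in $B_j$. They lie in $P_j$ by (5), which completes (ii). $\square$

### 4.3. Computation of the angular spectrum

*Proof of Theorem 2.* By (1) and Lemma 4(ii), the frames
$$(\Phi_jg,\ g,\ t_j),\qquad g\in Y_j\cap S_d, \tag{14}$$
are critical for $K$. By symmetry, so are the frames $(\Phi'_jg,g,1/t'_j)$ with $g\in Y'_j\cap S_d$. These families are equivariant copies of $S_{m_j}$ and $S_{m'_j}$.

Since $C\subset K\cap K^+$, all orthogonal pairs of unit vectors of $C$ are critical too. There are none if $c=0$. If $c\geq1$, normalizing $u/\langle u,o\rangle-v/\langle v,o\rangle$ gives an equivariant homeomorphism from the set of these pairs onto the unit sphere of the $c$-dimensional space $Z\cap o^\perp$. Its inverse normalizes the positive and negative parts of a vector.

We show that there are no other proper critical pairs. Let $(u,v)$ be one, with frame $(e,f,T)$. By symmetry we may assume that $T\le1$. The four vectors in (1) then have norm at most $\sqrt2$, and $e\in K\cap K^+$. From (13) and its primed version we get
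$$\|e_Y\|,\ \|e_{Y'}\|,\ \|f_{Y'}\|=O(\varepsilon^2),\qquad T\|f_{W_{j-1}}\|\le\sqrt2\,t_j\quad(1\le j\le k). \tag{15}$$

*Case 1: $\|f_Y\|\le\varepsilon$.* Every unit vector of $\mathrm{span}\{e,f\}$ is within $O(\varepsilon)$ of $Z$. Put $z=z_u\in K^+$ and $M=\max\{\|u_Y\|,\|z_{Y'}\|\}$. By (11) and its primed version, $u_Z$ and $z_Z$ belong to $C$, and $\langle u_Z,z_Z\rangle\ge M/2$. On the other hand, $\langle u,z\rangle=0$ gives
$$\langle u_Z,z_Z\rangle=-\langle u_Y,z_Y\rangle-\langle u_{Y'},z_{Y'}\rangle=O(\varepsilon)M.$$
Therefore $M=0$. The same argument applies to $v$ and $z_v$.

The plane $\mathrm{span}\{u,v\}=\mathrm{span}\{z_u,z_v\}$ is thus orthogonal to both $Y$ and $Y'$. It follows that $u,v,z_u,z_v\in C$. Since $\langle z_u,z_v\rangle=-\langle u,v\rangle$, both numbers vanish. So $(u,v)$ is an orthogonal pair in $C$.

*Case 2: $\|f_Y\|>\varepsilon$.* Let $j$ be the largest index with $\|f_{W_{j-1}}\|>\varepsilon$, and put $b=f_{Y_j}$. We first show that $u$ and $v$ are interior to $B_j$.

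By (1), $|\langle f,x\rangle|\le T\|x\|$ for $x\in K$. Applying this on the ball of Lemma 4(i) in $V_{j-1}$, we obtain
$$\|f_{V_{j-1}}\|=O(T/t_{j-1}). \tag{16}$$
By (15), $T\le\sqrt2\,t_j/\varepsilon$, so the quantity (16) is $O(\varepsilon)$. Also $\|f_{W_j}\|\le\varepsilon$ by the choice of $j$. Hence $\|b\|^2\ge1/2$.

Put $\tau=\langle e,\Phi_jb\rangle\le1$. From (1) and Lemma 4(ii),
$$0\le\langle Te-f,\Phi_jb+t_jb\rangle+\langle Te+f,\Phi_jb-t_jb\rangle=2(T\tau-t_j\|b\|^2),$$
$$0\le\langle e+Tf,t_j\Phi_jb-b\rangle+\langle e-Tf,t_j\Phi_jb+b\rangle=2(t_j\tau-T\|b\|^2).$$
Therefore $t_j/2\le T\le2t_j$ and $\tau\ge\|b\|^2$. The last inequality implies
$$\|e-\Phi_jb\|^2\le1-\|b\|^2=\|f-b\|^2 .$$
With the new bounds on $T$, estimate (16) gives $\|f_{V_{j-1}}\|=O(\varepsilon^2t_{j-1})$. If $j<k$, then (15) gives $\|f_{W_j}\|=O(t_{j+1}/t_j)=O(\varepsilon^2t_j)$. If $j=k$, then $f_{W_j}=0$. So $\|f-b\|=O(\varepsilon^2t_{j-1})$. By Lemma 2(i) and $\rho\le t_j$, we conclude that
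$$\|u-o\|,\ \|v-o\|=O(\varepsilon^2t_{j-1}). \tag{17}$$
In particular, $u$ and $v$ are interior to $B_j$.

Next we show that $u,v\in V_j$. Decompose $u=\bar u+\hat u$ and $z_u=\bar z+\hat z$ according to $V_j\oplus W_j$. We have $\|\hat z\|\le T+\|f_{W_j}\|=O(\varepsilon)$. By (12), the point
$$x=\bar u-\tfrac12\|\hat u\|\,\bar z$$
belongs to $P_j$. By (17), it belongs to $B_j$. Thus $x\in K$, and since $\langle z_u,u\rangle=0$,
$$0\le\langle z_u,x\rangle\le\|\hat u\|\big(\|\hat z\|-\tfrac12\|\bar z\|^2\big).$$
The factor in parentheses is negative, so $\hat u=0$. In the same way $v\in V_j$. By (12), both $u$ and $v$ lie in $P_j$.

For any $x\in P_j$ and small $\eta>0$, we have $u+\eta x\in P_j\cap B_j\subset K$, and hence $\langle z_u,x\rangle\ge0$. Likewise $\langle z_v,x\rangle\ge0$. So $(u,v)$ is a critical pair of $P_j$ in the space $V_j$. Proposition 1 shows that its frame is one of those in (14). $\square$

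## 5. Application to cardinality estimates

**Theorem 3.** *Let $K$ range over the regular polyhedral cones of $\mathbb R^d$.*

*(a) For $d\ge2$,*
$$\min\{\mathrm{card}\,\Omega(K):\ \theta_{\max}(K)<\pi/2\}=\lceil\log_2d\rceil .$$
*The minimum is attained by cones with arbitrarily small maximal angle.*

*(b) For $d\ge3$,*
$$\min\{\mathrm{card}\,\Omega(K):\ \pi/2\notin\Omega(K)\}=2 .$$

*(c) If $K$ has finitely many proper critical pairs, then $\mathrm{card}\,\Omega(K)\ge d-1$. This bound is attained for every $d\ge2$.*

*Proof.* (a) Let $\pi/2>\theta_1>\dots>\theta_k$ be the proper critical angles, and put $n_j=1+\mu(\theta_1)+\dots+\mu(\theta_j)$, with $n_0=1$. Theorem 1 gives $n_j\le2n_{j-1}$ and $n_k\ge d$. Hence $2^k\ge d$.

Conversely, let $k=\lceil\log_2d\rceil$. Take $c=\ell=0$, $m_j=2^{j-1}$ for $j<k$, and $m_k=d-2^{k-1}$. This pattern is admissible, and Theorem 2 realizes it with $t_1$ as small as we wish.

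(b) If the spectrum consisted of a single non-right angle, Theorem 1 would give $d-1\le1$. Conversely, take $c=0$, $k=\ell=1$, $m_1=\lfloor d/2\rfloor$ and $m'_1=\lceil d/2\rceil-1$. This pattern is admissible, so Theorem 2 applies.

(c) A nonempty finite symmetric set has genus one, so the bound follows from Theorem 1(a). It is attained by realizing the pattern $c=\ell=0$, $m_1=\dots=m_{d-1}=1$. $\square$

We can now measure exactly how far uniqueness of the angle in [8, Theorem 6] is from uniqueness of the pair.

**Corollary 1.** *For a polyhedral cone in $\mathbb R^d$, consider the proper critical pairs carried by one configuration whose angle is not $\pi/2$. They form a set of dimension at most $\lfloor d/2\rfloor-1$, and this bound is attained for every $d\ge2$. The uniqueness conjecture is true for $d\le3$ and false for every $d\ge4$.*

*Proof.* The positive combinations of a fixed set of generators lie in the relative interior of one face. Hence the pairs in question lie in one cell $\mathcal C_{F,G}$. By (2), on the span of this cell we have $\|u\|=\|v\|$ and
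$$\|u\pm v\|^2=2(1\pm\sigma)\|u\|^2,\qquad\langle u+v,u'-v'\rangle=0 .$$
The linear maps $(u,v)\mapsto u+v$ and $(u,v)\mapsto u-v$ are therefore injective there, with orthogonal ranges. So the cell has dimension at most $\lfloor d/2\rfloor$, and normalization removes one dimension. For $d\le3$ the cell is a ray, and the pair is unique.

For $d\ge3$, the cone constructed for Theorem 3(b) has a sphere of critical pairs of dimension $\lfloor d/2\rfloor-1$. Finitely many configurations cover this sphere by semialgebraic sets, and one of these must have full dimension. For $d=2$, an acute sector attains the bound. $\square$

*Remark 1.* Mere failure of uniqueness is easy to observe. If $u,v$ are the unit edges of a planar sector $D$, then all the pairs $\big((\alpha u,\beta u),(\alpha v,\beta v)\big)$ with $\alpha,\beta>0$ and $\alpha^2+\beta^2=1$ are critical for $D\times D$. Such a product always has $\pi/2$ in its spectrum, so it says nothing about the minima in parts (a) and (b) of Theorem 3.

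*Remark 2.* Theorem 2 prescribes the values of the non-right angles only when they are close to $0$ or $\pi$ and on widely separated scales. We have not determined all the values compatible with a given pattern, nor the least number of generators needed to realize it.

## References

1. Barbarino, G., Gillis, N., Sossa, D.: Computing the least cone-constrained singular value of matrices. arXiv:2504.04069.
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. 26 (2001), 193–205.
3. Bos, W.: Kritische Sehnen auf Riemannschen Elementarraumstücken. Math. Ann. 151 (1963), 431–451.
4. Giambò, R., Giannoni, F., Piccione, P.: Multiple orthogonal geodesic chords in nonconvex Riemannian disks using obstacles. Calc. Var. Partial Differential Equations 57 (2018), article 117.
5. Gourion, D., Seeger, A.: Critical angles in polyhedral convex cones: numerical and statistical considerations. Math. Program. 123 (2010), 173–198.
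6. Iusem, A., Seeger, A.: On pairs of vectors achieving the maximal angle of a convex cone. Math. Program. 104 (2005), 501–523.
7. Iusem, A., Seeger, A.: On convex cones with infinitely many critical angles. Optimization 56 (2007), 115–128.
8. Iusem, A., Seeger, A.: Searching for critical angles in a convex cone. Math. Program. 120 (2009), 3–25. Statement numbers refer to the authors' manuscript.
9. Kaibel, V., Pashkovich, K.: Constructing extended formulations from reflection relations. In: *Integer Programming and Combinatorial Optimization*, Lecture Notes in Comput. Sci. 6655, Springer, 2011, 287–300.
10. Kuiper, N.H.: Double normals of convex bodies. Israel J. Math. 2 (1964), 71–80.
11. Rabinowitz, P.H.: *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. CBMS Regional Conf. Ser. in Math. 65, Amer. Math. Soc., Providence, 1986.
12. Seeger, A., Torki, M.: On convex cones for which criticality coincides with antipodality. J. Convex Anal. 33 (2026), 1061–1076.
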